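\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{model}{Model}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\colspan}{colspan}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof for Nonconvex Matrix Completion\\
with Linearly Parameterized Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrix completion asks for a low-rank matrix given noisy values of a few of its
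entries. Chen, Li and Ma bounded the estimation error at every local minimum of a
penalized least squares objective whose two factors depend linearly on a parameter.
We give a short, self-contained proof of their theorem at full strength. The earlier
proof relies on the restricted isometry of the sampling operator on the tangent
space. Ours does not. A scalar identity splits the sampling error into terms that
involve a single row or column of the observation pattern, and terms that the penalty
absorbs one row at a time. This gives a deterministic error bound. For random
sampling, its hypotheses follow from the scalar Bernstein inequality and the standard
norm bound for random graphs.
\end{abstract}

\section{Introduction}

In matrix completion, an unknown matrix $M^\star\in\R^{n_1\times n_2}$ of rank $r$ is
to be estimated from the entries of $M=M^\star+N$ on a set
$\Omega\subset[n_1]\times[n_2]$, where $N$ is noise. Write $\PO$ for the map that sets
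the entries outside $\Omega$ to zero, and $p$ for the sampling rate. Following
\citet{GLM16,GJZ17}, one may fit factors $X\in\R^{n_1\times r}$ and
$Y\in\R^{n_2\times r}$ by minimizing
\begin{equation}\label{eq:f}
f(X,Y)=\frac1{2p}\|\PO(XY^\top-M)\|_F^2+\frac18\|X^\top X-Y^\top Y\|_F^2
+\lambda\bigl(G_\alpha(X)+G_\alpha(Y)\bigr),
\end{equation}
where $G_\alpha(X)=\sum_i(\|X_{i,\cdot}\|-\alpha)_+^4$ penalizes long rows.

Prior knowledge about $M^\star$ can often be expressed by making the factors linear
functions of a parameter $\theta\in\R^d$. For instance, the factors
$\widetilde U\Theta_A$ and $\widetilde V\Theta_B$ confine the columns and rows of the
estimate to known subspaces, and the factors $[\Theta_A,-\Theta_B]$ and
$[\Theta_B,\Theta_A]$ make it skew-symmetric. The objective then becomes
\begin{equation}\label{eq:ftilde}
\tilde f(\theta)=f(X(\theta),Y(\theta)).
\end{equation}
\citet{CLM22} found a condition on the parameterization that covers both examples.
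They proved that, under this condition, every local minimum of $\tilde f$ estimates
$M^\star$ accurately.

The purpose of this paper is to prove their theorem more simply. We keep their
starting point, which is to test the optimality conditions in the direction of an
aligned factorization of $M^\star$. Three changes shorten the rest.
\begin{itemize}
\item The tangent space isometry theorem of \citet{CR09}, a concentration result for
a random operator on a space of dimension $r(n_1+n_2-r)$, is no longer used. By the
identity \eqref{eq:split}, it is enough to examine one row or column of $\Omega$ at a
time. That is a problem in dimension $r$, and scalar concentration settles it for
independent and symmetric sampling alike.
\item We restrict $\tilde f$ to a line, on which everything but the penalty is a
quartic polynomial. The penalty and the remaining sampling error are handled together
by completing a square in one real variable. This replaces the Hessian formula and the
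penalty estimate that \citet{CLM22} import from \citet[Lemmas 16 and 11]{GJZ17}.
\item Every term is compared directly with one measure of error. This removes the
step in which several error norms are bounded by the noise term, and the noise term is
then bounded in terms of itself \citep[Lemma 4.4 and Section 4.2]{CLM22}.
\end{itemize}

\subsection{Related Work}

The absence of spurious local minima in matrix completion was first proved by
\citet{GLM16} for positive semidefinite matrices. \citet{GJZ17} simplified the
analysis and extended it to rectangular matrices. \citet{CL19} lowered the sampling
rate in the semidefinite case, and \citet{CLM22} carried their method over to
\eqref{eq:ftilde}. These are the closest works, and we know of no later simplification
that reaches the same sampling rate. The recent landscape theorem of \citet{McR26}
assumes a lower isometry that fails for entrywise sampling; see Remark 1.8 there.
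\citet{CLY26} and \citet{Har26} obtain sampling rates linear in $r$, but their
guarantees concern particular algorithms and do not describe all local minima.

Several ideas below are borrowed. The test direction and the weights given to the two
optimality conditions come from \citet{JGNKJ17} and \citet{GJZ17}. Stacking the two
factors, and inequalities like those of Lemma~\ref{lem:align}, appear in
\citet{TBSSR16} and \citet[Lemma 6]{GJZ17}. We prove that lemma by the
sum-and-difference device familiar from the inequality of \citet{PS70}. Bounding
sampling errors by a spectral norm, as in \eqref{eq:bilinear}, and paying for them with
the penalty is the idea of \citet{CL19}. Conditions on single rows and columns are
standard for alternating minimization \citep{JNS13}. \citet{BJ14} combined such a
condition with a spectral gap to analyze nuclear norm minimization. Our
Theorem~\ref{thm:det} shows that a one-sided form of this pair of hypotheses controls
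all local minima of \eqref{eq:ftilde}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a
matrix. The Frobenius norm, nuclear norm and largest row norm are $\|\cdot\|_F$,
$\|\cdot\|_*$ and $\|\cdot\|_{2,\infty}$, and $\ip AB=\tr(A^\top B)$. The relation
$A\succeq0$ means that $A$ is symmetric and positive semidefinite, and $P_A$ is the
orthogonal projector onto $\colspan(A)$. We identify $\Omega$ with its $0/1$ indicator
matrix and write $J$ for the all-ones matrix. Put $n=n_1+n_2$,
$n_{\min}=\min\{n_1,n_2\}$ and $n_{\max}=\max\{n_1,n_2\}$.

Fix a reduced singular value decomposition $M^\star=U^\star\Lambda V^{\star\top}$ with
$\Lambda=\diag(\sigma_1,\dots,\sigma_r)$ and $\sigma_1\ge\dots\ge\sigma_r>0$. The
condition number and incoherence are
\[
\kappa=\frac{\sigma_1}{\sigma_r},\qquad
\mu=\max\Bigl\{\frac{n_1}r\|U^\star\|_{2,\infty}^2,\
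\frac{n_2}r\|V^\star\|_{2,\infty}^2\Bigr\}\ge1 .
\]

\subsection{Organization of the Paper}

Section~\ref{sec:main} states the theorem and a deterministic version of it.
Section~\ref{sec:proofs} proves both, and Section~\ref{sec:disc} discusses the sampling
rate. For completeness, Appendix~\ref{app:graph} reproves the standard random graph
bound that we use.

\section{Main Results}\label{sec:main}

\subsection{Assumptions}

The assumptions and sampling models are those of \citet{CLM22}.

\begin{assumption}[Linearity]\label{ass:lin}
The maps $\theta\mapsto X(\theta)\in\R^{n_1\times r}$ and
$\theta\mapsto Y(\theta)\in\R^{n_2\times r}$ are linear on $\R^d$.
\end{assumption}

\begin{assumption}[Correlated parametric factorization]\label{ass:cpf}
For each $\theta\in\R^d$ there is a $\xi\in\R^d$ with
\[
X(\xi)Y(\xi)^\top=M^\star,\quad X(\xi)^\top X(\xi)=Y(\xi)^\top Y(\xi),\quad
X(\theta)^\top X(\xi)+Y(\theta)^\top Y(\xi)\succeq0 .
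\]
\end{assumption}

\begin{model}\label{mod:1}
The entries $\Omega_{ij}$ are independent $\mathrm{Ber}(p)$ variables.
\end{model}

\begin{model}\label{mod:2}
Here $n_1=n_2$, the matrix $\Omega$ is symmetric with zero diagonal, and the entries
$\Omega_{ij}$ with $i<j$ are independent $\mathrm{Ber}(p)$ variables.
\end{model}

No assumption is made on the noise. It enters the bounds through
\[
\psi=\sup_{\theta_1,\theta_2\in\R^d}\|P_{X(\theta_1)}\PO(N)P_{Y(\theta_2)}\| .
\]

\subsection{The Meta-Theorem}

\begin{theorem}[{\citealp[Theorem 2.1]{CLM22}}]\label{thm:main}
There are absolute constants $C_1,C_2,C_3$ with the following property. Let
Assumptions~\ref{ass:lin} and~\ref{ass:cpf} hold, let $\Omega$ follow
Model~\ref{mod:1} or~\ref{mod:2}, and suppose that
\begin{gather}
p\ge C_1\max\Bigl\{\frac{\mu r\log n_{\max}}{n_{\min}},\
\frac{n_{\max}\,\mu^2r^2\kappa^2}{n_{\min}^2}\Bigr\},\label{eq:rate}\\
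C_2\sqrt{\frac{n_{\max}}p}\le\lambda\le10C_2\sqrt{\frac{n_{\max}}p},\qquad
C_2\sqrt{\frac{\mu r\sigma_1}{n_{\min}}}\le\alpha\le
10C_2\sqrt{\frac{\mu r\sigma_1}{n_{\min}}}.\label{eq:tuning}
\end{gather}
Then, with probability at least $1-(n_1+n_2)^{-3}$, every local minimum $\theta$ of
$\tilde f$ satisfies
\begin{equation}\label{eq:bound}
\|X(\theta)Y(\theta)^\top-M^\star\|_F^2\le\frac{C_3\,r}{p^2}\,\psi^2 .
\end{equation}
In particular, when $N=0$, every local minimum recovers $M^\star$ exactly.
\end{theorem}

\subsection{A Deterministic Version}

We deduce Theorem~\ref{thm:main} from a statement about a fixed set $\Omega$.

\begin{theorem}\label{thm:det}
Let Assumptions~\ref{ass:lin} and~\ref{ass:cpf} hold, let $p,\alpha>0$, and put
$E=p^{-1}\Omega-J$. Suppose that for every row $i$, every column $j$, and all
$u\in\colspan(U^\star)$ and $v\in\colspan(V^\star)$,
\begin{equation}\label{eq:rows}
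\sum_{l=1}^{n_2}E_{il}v_l^2\ge-0.01\|v\|^2,\qquad
\sum_{l=1}^{n_1}E_{lj}u_l^2\ge-0.01\|u\|^2 .
\end{equation}
Suppose also that
\begin{equation}\label{eq:dettuning}
\lambda\ge3\|E\|,\qquad \alpha^2\ge\frac{\mu r\sigma_1}{n_{\min}},\qquad
\lambda\alpha^2\le10^{-4}\sigma_r .
\end{equation}
Then \eqref{eq:bound} holds with $C_3=2\cdot10^4$ at every $\theta$ such that
$\nabla\tilde f(\theta)=0$ and $\nabla^2\tilde f(\theta)\succeq0$.
\end{theorem}

Since $\tilde f$ is twice continuously differentiable, this covers all local minima.
Condition \eqref{eq:rows} says that the observed positions in each row carry at least a
fraction $0.99p$ of the squared norm of every vector in the row space of $M^\star$, and
likewise for columns.

\section{Proofs}\label{sec:proofs}

We first set up a function of one real variable, then use it to prove
Theorem~\ref{thm:det}, and finally check the hypotheses of that theorem for random
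$\Omega$.

\subsection{An Auxiliary Function}

In the setting of Theorem~\ref{thm:det}, fix $\theta$ with $\nabla\tilde f(\theta)=0$
and $\nabla^2\tilde f(\theta)\succeq0$, and take $\xi$ from Assumption~\ref{ass:cpf}.
Define
\[
Z=\begin{bmatrix}X\\Y\end{bmatrix}=\begin{bmatrix}X(\theta)\\Y(\theta)\end{bmatrix},
\qquad
W=\begin{bmatrix}U\\V\end{bmatrix}=\begin{bmatrix}X(\xi)\\Y(\xi)\end{bmatrix},
\qquad
\Delta=\begin{bmatrix}\Delta_X\\\Delta_Y\end{bmatrix}=Z-W,
\]
so that $UV^\top=M^\star$, $U^\top U=V^\top V$ and $Z^\top W\succeq0$. Then
$(UU^\top)^2=UV^\top VU^\top=M^\star M^{\star\top}$. Taking square roots gives
$UU^\top=U^\star\Lambda U^{\star\top}$, and similarly
$VV^\top=V^\star\Lambda V^{\star\top}$. Hence $U$ and $V$ have the same column spaces
as $U^\star$ and $V^\star$, and
\begin{equation}\label{eq:W}
\|W\|_{2,\infty}^2\le\frac{\mu r\sigma_1}{n_{\min}}\le\alpha^2,\qquad
W^\top W\succeq2\sigma_rI .
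\end{equation}

Let $Z_t=W+t\Delta$, with blocks $X_t$ and $Y_t$. By linearity, the auxiliary function
$\varphi(t)=f(X_t,Y_t)$ equals $\tilde f(\xi+t(\theta-\xi))$. Thus $\varphi'(1)=0$ and
$\varphi''(1)\ge0$, and so
\begin{equation}\label{eq:opt}
\cL\varphi\le0,\qquad\text{where}\quad \cL g:=4g'(1)-g''(1).
\end{equation}
The linear functional $\cL$ sends $1,t,t^2,t^3,t^4$ to $0,4,6,6,4$. Therefore, for
scalars or matrices $A$ and $B$,
\begin{equation}\label{eq:square}
\cL\,\|tA+t^2B\|_F^2=6\|A+B\|_F^2-2\|B\|_F^2 .
\end{equation}
We shall bound $\cL\varphi$ from below in terms of the single quantity
\[
\rho=\|ZZ^\top-WW^\top\|_F .
\]

\begin{lemma}\label{lem:align}
We have $\|\Delta\Delta^\top\|_F^2\le2\rho^2$, \
$\|\Delta W^\top\|_F^2\le2\rho^2$ \ and \ $\sigma_r\|\Delta\|_F^2\le\rho^2$.
\end{lemma}

\begin{proof}
Let $S=Z+W$. Then $2(ZZ^\top-WW^\top)=\Delta S^\top+S\Delta^\top$. Since $Z^\top W$ is
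symmetric, $\Delta^\top S=Z^\top Z-W^\top W$ is symmetric too, and hence
\[
2\rho^2=\|\Delta S^\top\|_F^2+\tr\bigl((\Delta^\top S)^2\bigr)
\ge\ip{\Delta^\top\Delta}{S^\top S}.
\]
The matrix $S^\top S=\Delta^\top\Delta+4Z^\top W=W^\top W+Z^\top Z+2Z^\top W$ dominates
both $\Delta^\top\Delta$ and $W^\top W$. This gives the first two claims. The third
follows from the second and \eqref{eq:W}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}

Put
$H(t)=X_tY_t^\top-M^\star=t(\Delta_XV^\top+U\Delta_Y^\top)+t^2\Delta_X\Delta_Y^\top$.
Up to an additive constant, $\varphi$ is the sum of
\begin{align*}
\varphi_1(t)&=\tfrac12\|H(t)\|_F^2+\tfrac18\|X_t^\top X_t-Y_t^\top Y_t\|_F^2,\\
\varphi_2(t)&=\tfrac12\sum_{i,j}E_{ij}H_{ij}(t)^2+\lambda G_\alpha(Z_t),\\
\varphi_3(t)&=-p^{-1}\ip{\PO(N)}{H(t)} .
\end{align*}

\paragraph{Control of the fully observed loss.}
We have
\[
8\varphi_1(t)=\|Z_tZ_t^\top-WW^\top\|_F^2+2\|U^\top X_t-V^\top Y_t\|_F^2 .
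\]
Indeed, as $\|W^\top W\|_F=2\|M^\star\|_F$, both sides expand to
$\|Z_t^\top Z_t\|_F^2-8\ip{U^\top X_t}{V^\top Y_t}+4\|M^\star\|_F^2$. The second term on
the right is a nonnegative multiple of $t^2$, because $U^\top U=V^\top V$. Applying
\eqref{eq:square} and Lemma~\ref{lem:align} to the first term gives
\begin{equation}\label{eq:phi1}
\cL\varphi_1\ge\tfrac18\bigl(6\rho^2-2\|\Delta\Delta^\top\|_F^2\bigr)\ge0.25\rho^2 .
\end{equation}

\paragraph{Control of the sampling error and the penalty.}
Let $z_k,w_k,\delta_k\in\R^r$ be the rows of $Z,W,\Delta$. The index $k$ runs over all
$n$ rows, while $i$ refers to the upper block and $j$ to the lower block. Then
$H_{ij}(t)=t(a+b)+t^2c$, where $a=\ip{\delta_i}{w_j}$, $b=\ip{w_i}{\delta_j}$ and
$c=\ip{\delta_i}{\delta_j}$. By \eqref{eq:square},
\begin{equation}\label{eq:split}
\tfrac12\cL\,H_{ij}^2=3(a+b+c)^2-c^2
=\bigl[3a^2+3b^2\bigr]+\bigl[6(a+c)(b+c)-4c^2\bigr].
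\end{equation}
We multiply each bracket by $E_{ij}$ and sum over $i$ and $j$.

For fixed $i$, the numbers $a$ are the entries of $V\delta_i\in\colspan(V^\star)$. For
fixed $j$, the numbers $b$ are the entries of $U\delta_j\in\colspan(U^\star)$. By
\eqref{eq:rows}, the first bracket therefore contributes at least
\begin{equation}\label{eq:first}
-0.03\bigl(\|\Delta_XV^\top\|_F^2+\|\Delta_YU^\top\|_F^2\bigr)
\ge-0.03\|\Delta W^\top\|_F^2\ge-0.06\rho^2 .
\end{equation}

In the second bracket, $(a+c)(b+c)=\ip{\delta_iz_i^\top}{z_j\delta_j^\top}$ and
$c^2=\ip{\delta_i\delta_i^\top}{\delta_j\delta_j^\top}$. For any $r\times r$ matrices
$A_k$, applying $|x^\top Ey|\le\frac12\|E\|(\|x\|^2+\|y\|^2)$ to each of the $r^2$
coordinates gives
\begin{equation}\label{eq:bilinear}
\Bigl|\sum_{i,j}E_{ij}\ip{A_i}{A_j}\Bigr|\le\tfrac12\|E\|\sum_k\|A_k\|_F^2 .
\end{equation}
Let $s_k=(\|z_k\|-\alpha)_+$. Since $\|w_k\|\le\alpha$, both $\|z_k\|$ and
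$\|\delta_k\|$ are at most $s_k+2\alpha$. As $5\|E\|\le2\lambda$, the second bracket
contributes at least
\begin{equation}\label{eq:second}
-\|E\|\sum_k\|\delta_k\|^2\bigl(3\|z_k\|^2+2\|\delta_k\|^2\bigr)
\ge-2\lambda\sum_k\|\delta_k\|^2(s_k+2\alpha)^2 .
\end{equation}

Now consider the penalty on one row, and drop the index $k$. If $s>0$, the function
$(\|\cdot\|-\alpha)_+^4$ has gradient $4s^3z/\|z\|$ at $z$. Its Hessian there has
eigenvalue $12s^2$ along $z$ and $4s^3/\|z\|\le4s^2$ orthogonally to $z$. Also
$\ip{z}{\delta}/\|z\|\ge\|z\|-\|w\|\ge s$. If $s=0$, the gradient and Hessian vanish. In
both cases,
\begin{equation}\label{eq:penalty}
\cL\,(\|w+t\delta\|-\alpha)_+^4\ge16s^4-12s^2\|\delta\|^2
\ge\|\delta\|^2\bigl(20s^2-16(s+2\alpha)^2\bigr),
\end{equation}
where the last step uses $s^4\ge2s^2\|\delta\|^2-\|\delta\|^4$ and
$\|\delta\|\le s+2\alpha$. Combine \eqref{eq:first}, \eqref{eq:second} and
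\eqref{eq:penalty}, and note that
$20s^2-18(s+2\alpha)^2=2(s-18\alpha)^2-720\alpha^2$. With \eqref{eq:dettuning} and
Lemma~\ref{lem:align}, we obtain
\begin{equation}\label{eq:phi2}
\cL\varphi_2\ge-0.06\rho^2-720\lambda\alpha^2\|\Delta\|_F^2\ge-0.132\rho^2 .
\end{equation}

\paragraph{Control of the noise.}
We have $\cL H=4\Delta_XV^\top+4U\Delta_Y^\top+6\Delta_X\Delta_Y^\top$. Each of the
three products has the form $B=X(\theta_1)Y(\theta_2)^\top$ with
$\theta_1,\theta_2\in\{\xi,\theta-\xi\}$. So $B$ has rank at most $r$ and
$B=P_{X(\theta_1)}BP_{Y(\theta_2)}$. Up to transposition, $B$ is also a block of
$\Delta W^\top$ or $\Delta\Delta^\top$. Hence
$|\ip{\PO(N)}B|\le\psi\|B\|_*\le\sqrt r\,\psi\|B\|_F\le\sqrt{2r}\,\psi\rho$. Since
$14\sqrt2<20$,
\begin{equation}\label{eq:phi3}
\cL\varphi_3\ge-20\sqrt r\,\psi\rho/p .
\end{equation}

\paragraph{Putting the bounds together.}
By \eqref{eq:opt}, \eqref{eq:phi1}, \eqref{eq:phi2} and \eqref{eq:phi3},
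\[
0\ge\cL\varphi\ge0.1\rho^2-20\sqrt r\,\psi\rho/p ,
\]
so $\rho\le200\sqrt r\,\psi/p$. The off-diagonal blocks of $ZZ^\top-WW^\top$ are
$XY^\top-M^\star$ and its transpose. Thus
$\|XY^\top-M^\star\|_F^2\le\rho^2/2\le2\cdot10^4\,r\psi^2/p^2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We use three standard facts. The first is Bernstein's inequality: a sum of independent
centered variables, each bounded in absolute value by $b$ and with total variance at
most $\nu$, exceeds $t$ in absolute value with probability at most
$2\exp(-t^2/(2\nu+2bt/3))$. The other two are as follows.

\begin{lemma}[{\citealp[Lemmas 5.2 and 5.4]{Ver12}}]\label{lem:net}
The unit sphere of an $m$-dimensional Euclidean space contains a set $\mathcal N$ of at
most $9^m$ points such that $\max_{\|v\|=1}|Q(v)|\le2\max_{v\in\mathcal N}|Q(v)|$ for
every quadratic form $Q$.
\end{lemma}

\begin{lemma}[{\citealp[Theorem 5.2]{LR15}}]\label{lem:graph}
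Let $A$ be the adjacency matrix of a random graph on $n\ge2$ vertices whose edges appear
independently, each with probability at most $p$. If $np\ge\log n$, then
$\|A-\EE A\|\le C_0\sqrt{np}$ with probability at least $1-n^{-4}$, where $C_0$ is an
absolute constant.
\end{lemma}

Take $C_2=6C_0+3$ (any larger constant also works) and $C_1=10^{14}C_2^6$. Put
$\beta=\mu r/n_{\min}$. Since $n_{\max}\beta\ge r$, condition \eqref{eq:rate} implies
\begin{equation}\label{eq:pbeta}
p/\beta\ge C_1\max\{\log n_{\max},\,r\}.
\end{equation}
As $p\le1$, it follows that $1/n_{\min}\le\beta\le1/C_1$. In particular
$\log n\le2\log n_{\max}\le np$.

\paragraph{Verification of \eqref{eq:dettuning}.}
In both models, $\Omega$ is a submatrix of the adjacency matrix of a graph as in
Lemma~\ref{lem:graph}. For Model~\ref{mod:1} take the bipartite graph defined by
$\Omega$. For Model~\ref{mod:2} take the graph with adjacency matrix $\Omega$ and add
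$n_1$ isolated vertices. Moreover, $\EE\Omega-pJ$ is $0$ or $-pI$. So with probability
at least $1-n^{-4}$,
\[
\|E\|\le C_0\sqrt{n/p}+1\le(2C_0+1)\sqrt{n_{\max}/p}\le\lambda/3 .
\]
The condition on $\alpha$ holds because $C_2\ge1$. Finally, \eqref{eq:tuning} and
\eqref{eq:rate} give
\[
\lambda\alpha^2\le10^3C_2^3\,\sigma_r\sqrt{n_{\max}\beta^2\kappa^2/p}
\le10^3C_2^3\,\sigma_r/\sqrt{C_1}=10^{-4}\sigma_r .
\]

\paragraph{Verification of \eqref{eq:rows}.}
Fix a row $i$, and let $Q(v)=\sum_lE_{il}v_l^2$. In both models the entries within a
row of $E$ are independent. A unit vector $v\in\colspan(V^\star)$ has $v_l^2\le\beta$
for all $l$. Hence the centered summands of $Q(v)$ are bounded by $\beta/p$, and their
total variance is at most $\sum_lv_l^4/p\le\beta/p$. The mean of $Q(v)$ is $0$ in
Model~\ref{mod:1} and $-v_i^2$ in Model~\ref{mod:2}, so its absolute value is at most
$\beta\le1/400$. Bernstein's inequality with $t=1/400$ and \eqref{eq:pbeta} give
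\[
\PP\bigl[|Q(v)|>1/200\bigr]\le2\exp\Bigl(-\frac{p}{3\cdot400^2\beta}\Bigr)
\le9^{-r}n^{-5}.
\]
By Lemma~\ref{lem:net}, outside an event of probability $n^{-5}$ we have
$|Q(v)|\le0.01\|v\|^2$ on all of $\colspan(V^\star)$. Columns are treated in the same
way. A union bound over the $n$ rows and columns shows that \eqref{eq:rows} fails with
probability at most $n^{-4}$.

\medskip
Theorem~\ref{thm:det} therefore applies with probability at least
$1-2n^{-4}\ge1-n^{-3}$. \qed

\section{Discussion}\label{sec:disc}

The proof uses two properties of $\Omega$, namely a bound on $\|E\|$ and condition
\eqref{eq:rows}. Neither involves the noise or the parameterization. For a given
$M^\star$, one event therefore serves for all noise matrices, all admissible tuning
parameters and all parameterizations satisfying Assumptions~\ref{ass:lin}
and~\ref{ass:cpf}. The consequences that \citet{CLM22} draw from
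Theorem~\ref{thm:main} for semidefinite, subspace-constrained and skew-symmetric
matrices are unchanged.

We have not improved the sampling rate. The term $\mu^2r^2\kappa^2$ in \eqref{eq:rate}
is what makes the three inequalities in \eqref{eq:dettuning} compatible. It also pays
for the $9^r$ points of the net, which is why scalar concentration suffices. To reach a
rate linear in $r$ by this route, one would need a sharper estimate than
\eqref{eq:bilinear} for the second bracket of \eqref{eq:split}.

\appendix

\section{Proof of Lemma~\ref{lem:graph}}\label{app:graph}

Nothing in this appendix is new. The argument is the moment comparison of
\citet[Section 2]{BvH16}, specialized to graphs.

Let $k=\lceil\log n\rceil$ and $L=\lceil2np\rceil+k\le6np$. Let $B=A-A'$, where $A'$ is
an independent copy of $A$. The entries of $B$ above the diagonal are independent and
symmetrically distributed on $\{0,\pm1\}$, and each is nonzero with probability at most
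$2p$. Let $R$ be a symmetric $L\times L$ matrix with zero diagonal and independent
uniform signs above it.

Expand $\EE\tr B^{2k}$ and $\EE\tr R^{2k}$ over closed walks of length $2k$. Only
loopless walks that use each edge an even number of times contribute. If such a walk
visits $m$ vertices, then it has between $m-1$ and $k$ distinct edges. Let $q_m$ count
these walks up to relabeling of the vertices. By Jensen's inequality, and because
$L-k\ge2np$,
\begin{align*}
\EE\|A-\EE A\|^{2k}\le\EE\tr B^{2k}
&\le\sum_{m\le k+1}q_m\,n^m(2p)^{m-1}\\
&\le\frac nL\sum_{m\le k+1}q_m\,L(L-1)\cdots(L-m+1)
=\frac nL\,\EE\tr R^{2k}\le n\,\EE\|R\|^{2k}.
\end{align*}
For a unit vector $x$, Hoeffding's inequality gives
$\PP[|x^\top Rx|>t]\le2e^{-t^2/4}$. By Lemma~\ref{lem:net}, for $t\ge0$,
\[
\PP\bigl[\|R\|>7\sqrt L+t\bigr]\le2\cdot9^Le^{-(49L+t^2)/16}\le e^{-t^2/16}.
\]
Hence $\EE(\|R\|-7\sqrt L)_+^{2k}\le16^kk!$, and so
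$(\EE\|R\|^{2k})^{1/(2k)}\le7\sqrt L+4\sqrt k\le11\sqrt L$. Markov's inequality now
gives
\[
\PP\bigl[\|A-\EE A\|>11e^3\sqrt L\bigr]\le ne^{-6k}\le n^{-4}.
\]
This proves the lemma with $C_0=11e^3\sqrt6$. \qed

\end{document}
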